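# A short proof of the semilocal convergence of a derivative-free iterative process with central divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hernández-Verón, Magreñán, Martínez and Singh proved a Kantorovich-type theorem for a Steffensen-type method with central divided differences. It concerns operators in $\mathbb R^m$ with a Lipschitz continuous derivative and the integral form of the divided difference. In this article, we give a short proof of that theorem without majorizing sequences. The residual is bounded by a quadratic polynomial evaluated at the length of the path travelled by the iterates, and a single induction shows that this length is bounded. The argument needs a weaker condition on the starting point and locates the iterates in a smaller ball. For completeness, we also give a condensed proof of their theorem for nondifferentiable operators, under their Hölder-type condition on the divided differences.

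**Keywords:** derivative-free iterative processes; divided differences; Newton–Kantorovich theorem; semilocal convergence.

**2010 Mathematics Subject Classification:** 65H10; 65J15.

## 1 Introduction

Consider a system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\Omega\subseteq\mathbb R^m\to\mathbb R^m$ and $\Omega$ is nonempty, open and convex. The standard tool for approximating a solution is Newton's method, whose convergence is guaranteed by the Newton–Kantorovich theorem [7] from conditions on the operator and the starting point. When $F'$ is not available, it can be replaced by a first-order divided difference, that is, a linear operator $[u,v;F]$ such that

$$[u,v;F](u-v)=F(u)-F(v). \tag{2}$$

Each choice of the nodes $u,v$ gives a method, such as the Secant method or Steffensen's method. Hernández-Verón, Magreñán, Martínez and Singh [6] place the nodes symmetrically around the current iterate:

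$$\begin{cases} y_0 \text{ given in } \Omega,\\ y_{n+1}=y_n-D_n^{-1}F(y_n),\quad D_n=[y_n-\phi_n,\,y_n+\phi_n;F],\quad n\ge 0,\end{cases} \tag{3}$$

where $\phi_n=\|F(y_n)\|(tol,\dots,tol)$ and $tol>0$.

Their main result [6, Theorem 4] is a theorem of Newton–Kantorovich type for (3). Its proof, the only one known to us, uses the majorant principle. A scalar Newton sequence is constructed and its convergence is quoted. A three-part induction based on the Banach lemma then shows that this sequence majorizes $\{y_n\}$, and a second induction keeps the iterates and the nodes in $\Omega$.

The aim of this work is to replace all of this by one induction on two inequalities. Two ingredients come from earlier work. The first is to lower the linear coefficient of Kantorovich's polynomial in order to absorb the error in the derivative. This is classical for Newton-like methods, as in Rheinboldt [8], Dennis [3] and Yamamoto [9], and our convergence condition is of their type. The second is to carry through the iteration a bound for the residual in terms of a convex majorant function, and to use the tangent lines of that function. This is the technique of Ferreira and Svaiter for Newton's method [4] and its inexact version [5], and theirs is the closest argument to ours.

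These works rely on an auxiliary scalar iteration. The simplified proof of Kantorovich's theorem in [1] and the analysis of Steffensen's method in [2] also rely on auxiliary scalar series or sequences. Here the polynomial is evaluated at the *actual length of the path* $y_0,y_1,\dots,y_n$, so there is no scalar iteration to analyze. One inequality then controls both the next step and the next residual. None of the cited results is used in our proofs.

The article is organized as follows. Section 2 contains the new proof, followed by a comparison of the radii and by the uniqueness and order of convergence. Section 3 treats the nondifferentiable case, and Section 4 gives the conclusions.

Throughout, $B(x,\rho)$ and $\overline{B(x,\rho)}$ are the open and closed balls. As in the estimates of [6], the norm satisfies $\|(1,\dots,1)\|=1$, as the max norm does, so that $\|\phi_n\|=tol\,\|F(y_n)\|$. We fix $\delta>0$ with $\|F(y_0)\|\le\delta$ and write

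$$\tau=tol\,\delta,\qquad d_n=\|y_{n+1}-y_n\|.$$

## 2 The iterative method (3) for differentiable systems of equations

In this section $F$ is continuously differentiable and, as in [6], the divided difference is

$$[u,v;F]=\int_0^1F'(su+(1-s)v)\,ds. \tag{4}$$

We assume the following conditions:

- **(K1)** $F'(y_0)$ is invertible, with $\|F'(y_0)^{-1}\|\le\beta$, and $\|F(y_0)\|\le\delta$.
- **(K2)** There is $L>0$ such that $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

### 2.1 Semilocal convergence

The result to be proved is the following.

**Theorem 1** ([6, Theorem 4]). *Assume (K1), (K2) and $tol\,\beta L\delta<2$. Let $\eta\ge\beta\delta$ and*

$$\tilde\beta=\frac{2\beta}{2-tol\,\beta L\delta},\qquad K=L\Big(1+\frac{tol}{\tilde\beta}\Big).$$

*Suppose that $K\tilde\beta\eta\le\frac12$ and $B(y_0,\xi^*+\tau)\subset\Omega$, where*

$$\xi^*=\frac{1-\sqrt{1-2K\tilde\beta\eta}}{K\tilde\beta}.$$

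*Then method (3) is well defined and converges to a solution $x^*$ of (1). Moreover, $y_n,\ y_n\pm\phi_n,\ x^*\in B(y_0,\xi^*+\tau)$ for all $n\ge0$.*

The constants in [6] can be read in more than one way, and this statement covers each reading. There $\eta$ is set equal to $\beta\delta$, whereas $\xi^*$ is a root of the majorant polynomial when $\eta=\tilde\beta\delta$; both values are allowed here. The denominator of $\xi^*$ is printed as $K\beta$ but computed as $K\tilde\beta$ in [6, Table 1]; we take the smaller radius, which gives the stronger theorem. Finally, $tol\,\beta L\delta<2$ is the condition under which $\tilde\beta$ is defined in [6], and the further printed restriction $tol<2/(L\beta\eta)$ is not needed.

We work with the polynomial

$$p(t)=\frac L2t^2-at+\delta,\qquad a=\frac1\beta-L\tau .$$

If $a\ge\sqrt{2L\delta}$, its smallest root is

$$r=\frac{2\delta}{a+\sqrt{a^2-2L\delta}},\qquad\text{and}\qquad 0<Lr\le a. \tag{5}$$

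Thus $p$ is convex and decreases from $\delta$ to $0$ on $[0,r]$.

**Theorem 2.** *Assume (K1), (K2) and*

$$L\tau+\sqrt{2L\delta}\le\frac1\beta . \tag{6}$$

*Let $\rho=\max\{r,\tau\}$ and suppose that $\overline{B(y_0,\rho)}\subset\Omega$. Then method (3) is well defined, $\sum_{n\ge0}d_n\le r$, and $\{y_n\}$ converges to a solution $x^*$ of (1). Moreover, $y_n,x^*\in\overline{B(y_0,r)}$ and $y_n\pm\phi_n\in\overline{B(y_0,\rho)}$ for all $n\ge 0$.*

*Proof.* Let $t_n=d_0+\dots+d_{n-1}$, so that $\|y_n-y_0\|\le t_n$. We prove by induction that

$$t_n\le r\qquad\text{and}\qquad\|F(y_n)\|\le p(t_n). \tag{7}$$

This holds for $n=0$, as $t_0=0$. Suppose that it holds for some $n$.

The function $t+tol\,p(t)$ is convex and takes the values $\tau$ and $r$ at the ends of $[0,r]$. Hence $\|y_n\pm\phi_n-y_0\|\le t_n+tol\,p(t_n)\le\rho$, and $D_n$ is defined. By (4) and (K2),

$$\|D_n-F'(y_n)\|\le L\|\phi_n\|\int_0^1|1-2s|\,ds=\frac L2\|\phi_n\|\le\frac{L\tau}2 . \tag{8}$$

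Since $\|F'(y_0)v\|\ge\|v\|/\beta$ and $\|F'(y_n)-F'(y_0)\|\le Lt_n$, it follows that

$$\|D_nv\|\ge\Big(\frac1\beta-Lt_n-\frac{L\tau}2\Big)\|v\|=\Big(\frac{L\tau}2-p'(t_n)\Big)\|v\|,\qquad v\in\mathbb R^m. \tag{9}$$

As $p'(t_n)\le0$, the matrix $D_n$ is injective, hence invertible, and $y_{n+1}$ is defined. Taking $v=y_{n+1}-y_n$, for which $\|D_nv\|=\|F(y_n)\|\le p(t_n)$, we obtain the key inequality

$$\frac{L\tau}2\,d_n\le p(t_n)+p'(t_n)\,d_n . \tag{10}$$

The tangent line to $p$ at $t_n$ is nonincreasing and lies below $p$, so it is nonpositive on $[r,\infty)$. If $d_n>0$, then (10) says that it is positive at $t_{n+1}=t_n+d_n$. Therefore $t_{n+1}\le r$, which is also clear if $d_n=0$. In particular, $y_{n+1}\in\Omega$.

Finally, $F(y_{n+1})=([y_{n+1},y_n;F]-D_n)(y_{n+1}-y_n)$ by (2) and (3), and $\|[y_{n+1},y_n;F]-F'(y_n)\|\le Ld_n/2$ by (4) and (K2). Using (8) and then (10), we get

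$$\|F(y_{n+1})\|\le\frac L2d_n^2+\frac L2\|\phi_n\|\,d_n\le\frac L2d_n^2+p'(t_n)\,d_n+p(t_n)=p(t_{n+1}). \tag{11}$$

This completes the induction.

By (7), $\sum d_n\le r$, so $\{y_n\}$ converges to some $x^*\in\overline{B(y_0,r)}$. Since $d_n\to0$ and $\|\phi_n\|\le\tau$, the first inequality in (11) gives $F(x^*)=0$. □

It only remains to compare the constants.

*Proof of Theorem 1.* Put $w=\sqrt{1-2K\tilde\beta\eta}$, so that $\xi^*=2\eta/(1+w)$. Since $\tilde\beta\ge\beta$ and $\eta\ge\beta\delta$,

$$\tfrac12\ge K\tilde\beta\eta=L\eta(\tilde\beta+tol)\ge\beta^2L\delta+\beta L\tau .$$

Hence $\beta a=1-\beta L\tau>0$ and

$$\beta^2(a^2-2L\delta)\ge1-2\beta L\tau-2\beta^2L\delta\ge w^2,$$

which proves (6). By (5), we then have $r\le 2\eta/(1+w-\beta L\tau)$ and $\beta Lr\le\beta a<1$, so

$$r\le\xi^*+\frac{\beta Lr}{1+w}\,\tau<\xi^*+\tau .$$

As $\xi^*>0$, we conclude that $\overline{B(y_0,\rho)}\subset B(y_0,\xi^*+\tau)\subset\Omega$, and Theorem 2 applies. □

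**Remark 3.** Condition (6) is strictly weaker than the condition of Theorem 1. For $\beta=L=1$, $\delta=1/8$ and $tol=4$, it holds with equality, whereas $K\tilde\beta\eta\ge5/8$. As $tol\to0$, it becomes Kantorovich's condition $L\beta^2\delta\le\frac12$.

### 2.2 A numerical comparison

The discretized integral equation in [6, Section 2.2] has the constants $\beta=1.000000035$, $L=0.10557$ and $\eta=\beta\delta$, with $\delta=1.001$. Table 1 compares the radii for these values. The radius reported there for Newton's method is $1.0603$.

**Table 1:** Radius of the ball containing the iterates and the nodes.

| $tol$ | 0.4 | 0.3 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $\xi^*+\tau$, from [6] | 1.4906 | 1.3827 | 1.2750 | 1.1676 | 1.0710 |
| $\rho$, from Theorem 2 | 1.1135 | 1.0997 | 1.0862 | 1.0731 | 1.0616 |

### 2.3 Uniqueness and order of convergence

The companion results [6, Theorems 6 and 7] follow from the same estimates.

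**Corollary 4.** *Under the hypotheses of Theorem 2, $x^*$ is the only solution of (1) in $B\big(y_0,\frac2{\beta L}-r\big)\cap\Omega$, and method (3) has $R$-order of convergence at least two.*

*Proof.* Let $x\in\overline{B(y_0,r)}$ and $z\in\Omega$. By (4) and (K2), $\|[x,z;F]-F'(y_0)\|\le\frac L2(r+\|z-y_0\|)$, and so

$$\|F(x)-F(z)\|\ge\Big(\frac1\beta-\frac L2\big(r+\|z-y_0\|\big)\Big)\|x-z\|.$$

Taking $x=x^*$ gives the uniqueness. Taking $x=y_n$ and $z=x^*$, and using $1/\beta-Lr\ge L\tau$, gives $\|y_n-x^*\|\le\|F(y_n)\|/(L\tau)$.

Next, $d_n\le2\|F(y_n)\|/(L\tau)$ by (9). The first inequality in (11) then yields

$$\|F(y_{n+1})\|\le\frac1\tau\Big(\frac2{L\tau}+tol\Big)\|F(y_n)\|^2 .$$

Since $F(y_n)\to0$, the $R$-order is at least two. □

Under the hypotheses of Theorem 1, we have $r<\xi^*+\tau$, so this uniqueness ball contains that of [6]. The order two also holds when $K\tilde\beta\eta=\frac12$, where [6] obtains order one.

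## 3 The iterative method (3) for nondifferentiable systems of equations

For completeness, we prove the second convergence theorem of [6]. The estimates are those of [6], arranged here as a single induction.

Now $F$ need not be differentiable, and $[u,v;F]$ is any divided difference satisfying (2), defined for distinct $u,v\in\Omega$. The iteration stops if $F(y_n)=0$. We assume the following conditions:

- **(I)** $D_0$ is defined and invertible, with $\|D_0^{-1}\|\le\beta$, and $0<\|F(y_0)\|\le\delta$.
- **(II)** There are $\ell,k\ge0$ and $\nu\in[0,1]$ such that $\|[x,y;F]-[u,v;F]\|\le\ell+k(\|x-u\|^\nu+\|y-v\|^\nu)$ for all $x,y,u,v\in\Omega$ with $x\ne y$ and $u\ne v$.

**Theorem 5** ([6, Theorem 9]). *Assume (I) and (II). Suppose that there is $R>0$ with $B(y_0,R)\subset\Omega$ such that the numbers*

$$M=\beta\big(\ell+k((\beta\delta)^\nu+2\tau^\nu)\big),\qquad N=\beta\big(\ell+2k(R^\nu+\tau^\nu)\big)$$

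*satisfy $M+N<1$ and*

$$R=\frac{\beta\delta}{1-S}+\tau,\qquad\text{where } S=\frac M{1-N}. \tag{12}$$

*Then method (3) is well defined, remains in $B(y_0,R)$, and reaches or converges to a solution of (1). This solution lies in $B(y_0,R)$ and is unique there.*

Equation (12) is equation (25) of [6], the one used in the proof given there. In its other form, equation (24) of [6], a term $-M$ is missing from the denominator.

*Proof.* For distinct $u,v\in B(y_0,R)$, condition (II) gives $\|[u,v;F]-D_0\|\le\ell+2k(R+\tau)^\nu\le N/\beta$. Hence

$$\beta\,\|[u,v;F]x\|\ge(1-N)\|x\|,\qquad x\in\mathbb R^m. \tag{13}$$

These divided differences are thus invertible and uniformly bounded. By (2), $F$ is injective and Lipschitz continuous on $B(y_0,R)$, which proves the uniqueness.

We show by induction that, until the iteration stops, $\|F(y_n)\|\le\delta$ and $d_n\le S^n\beta\delta$. This is true for $n=0$ by (I). If it is true up to $n$, then

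$$\|y_{n+1}-y_0\|\le(1+S+\dots+S^n)\beta\delta\le R-\tau . \tag{14}$$

From $F(y_{n+1})=([y_{n+1},y_n;F]-D_n)(y_{n+1}-y_n)$ and (II), we obtain

$$\beta\|F(y_{n+1})\|\le\beta\big(\ell+k((\beta\delta+\tau)^\nu+\tau^\nu)\big)d_n\le Md_n\le\beta\delta . \tag{15}$$

If $F(y_{n+1})\ne0$, then $M>0$ and $S>0$. The last inequality in (14) is then strict, so $y_{n+1}\pm\phi_{n+1}\in B(y_0,R)$. By (13) and (15), $D_{n+1}$ is invertible and $(1-N)d_{n+1}\le\beta\|F(y_{n+1})\|\le Md_n$. That is, $d_{n+1}\le Sd_n$, and the induction is complete.

Since $S<1$, the iteration either stops at a solution or converges, and its last point or limit lies in $\overline{B(y_0,R-\tau)}$. In the second case the limit solves (1), by (15) and the continuity of $F$. □

## 4 Conclusions

Under conditions (K1) and (K2), the semilocal convergence theorem of [6] for method (3) follows from one invariant: the residual at $y_n$ is at most $p(t_n)$, where $t_n$ is the length of the path from $y_0$ to $y_n$. Inequality (10) both keeps $t_n$ below the first root of $p$ and propagates the invariant. No majorizing sequence has to be constructed, and the result holds under the weaker condition (6) and with a smaller ball.
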